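# Luckiness at Additive Cost in Multiscale Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiscale experts problem, each of finitely many experts has its own known loss range, and the regret against an expert should scale with that range. Pérez-Ortiz and Koolen [2022] designed an algorithm that combines such a guarantee with constant pseudoregret under Massart's condition. We show that every algorithm can be made lucky in this sense, while its regret on any sequence grows by at most a chosen constant ε. For two experts of equal range, we show that the resulting logarithmic dependence on 1/ε is optimal. For a known horizon, the method also yields a regret bound in the smaller of two second-order quantities: the comparator's squared losses and its squared instantaneous regrets. This bound has the optimal leading constant and does not involve the largest range. Its equal-range case solves an open problem of Chen, Luo and Wei [2021].

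## 1 Introduction

An online learner should be safe against the worst data and should profit from easy data. When the experts' loss ranges differ, these aims call for different bounds. Safety asks for a bound in the size of the comparator's own losses. Luckiness asks for a bound in the distance between those losses and the learner's. We give a method that adds a bound of the second kind to an arbitrary algorithm.

### 1.1 Setting

There are $K$ experts with known ranges $\sigma_k>0$, whose extremes are $\sigma_{\min}$ and $\sigma_{\max}$. In round $t$ the learner may receive guesses $m_{t,k}\in[-\sigma_k,\sigma_k]$, which are zero by default. It deterministically chooses a probability vector $w_t$ and then observes losses $\ell_{t,k}\in[-\sigma_k,\sigma_k]$.

Write $\hat\ell_t=\langle w_t,\ell_t\rangle$ and $r_{t,k}=\hat\ell_t-\ell_{t,k}$. The regret against expert $k$ is $R_{t,k}=\sum_{s\le t}r_{s,k}$. We use three second-order quantities:

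$$Q_{t,k}=\sum_{s\le t}(\ell_{s,k}-m_{s,k})^2,\qquad V_{t,k}=\sum_{s\le t}r_{s,k}^2,\qquad S_{t,k}=\sum_{s\le t}\sum_j w_{s,j}(\ell_{s,j}-\ell_{s,k})^2 .$$

Note that $S_{t,k}=V_{t,k}+\sum_{s\le t}\operatorname{var}_{w_s}(\ell_s)$. Throughout, $\pi$ is a positive prior on the experts and $u_k=\pi_k\sigma_{\min}/\sigma_k$.

### 1.2 Earlier work

Regret $\tilde O(\sigma_k\sqrt t)$ was obtained by Foster et al. [2017], Cutkosky and Orabona [2018] and Bubeck et al. [2019]. Pérez-Ortiz and Koolen [2022] proved that their algorithm MUSCADA satisfies

$$R_{t,k}\le 2\sigma_k\sqrt{2v_t\ln(1/u_k)}+c_{\sigma,\pi}\,\sigma_{\min}\sqrt{2v_t}+O\big(\sigma_{\max}\ln(e/u_k)\big),\tag{1}$$

where $v_t\le4t$ is a variance-like quantity shared by all experts. They deduced constant pseudoregret under Massart's condition. Their Tuning 3 removes $\sigma_{\max}$ from (1), but it gives up the variance estimate on which that deduction rests.

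For equal ranges, bounds in $V_{t,k}$ are due to Gaillard et al. [2014] and Koolen and Van Erven [2015], and they imply fast stochastic rates [Koolen et al., 2016]. Bounds in $Q_{t,k}$, including a multiscale one, are due to Chen et al. [2021]. Their algorithm can be configured for either quantity. They ask whether one algorithm can achieve $\tilde O(\sqrt{\ln K\,\min\{Q_{T,k},V_{T,k}\}})$ for all $k$.

Constant regret against one benchmark is known to be compatible with regret $\tilde O(\sqrt T)$ against the experts [Even-Dar et al., 2008, Sani et al., 2014], but these guarantees do not give constant pseudoregret. De Rooij et al. [2014] and Banerjee et al. [2024] combine a safe algorithm with Follow-the-Leader, at the price of a multiplicative factor in the worst-case bound.

### 1.3 Main results

Our algorithm, SIDEBET, runs on top of a base algorithm $\mathcal B$, whose regret we denote by $R^{\mathcal B}_{t,k}$.

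**Theorem 1.1.** *Let $\mathcal B$ be any algorithm and let $0<\epsilon\le\sigma_{\min}$. On every loss sequence and for all $t$ and $k$, SIDEBET with Tuning A satisfies*

$$R_{t,k}\le\min\Big\{R^{\mathcal B}_{t,k}+\epsilon,\ \ \sqrt{2V_{t,k}\Gamma_{t,k}}+3\sigma_{\max}\Gamma_{t,k}\Big\},$$

*where $\Gamma_{t,k}=\ln(1/\pi_k)+4\ln\big(15(\sigma_{\max}^2+S_{t,k})/\epsilon^2\big)$.*

With MUSCADA as the base, all of its regret guarantees survive up to $\epsilon$, and a bound specific to each expert is added. With a minimax base, the worst-case regret stays within $\epsilon$ of the minimax value.

A second tuning, with a particular base, removes $\sigma_{\max}$ entirely.

**Theorem 1.2.** *Fix a horizon $T$, and let*

$$\Gamma_k=\ln\frac1{u_k}+2\ln(42T),\qquad \kappa_k=5\sigma_k\Big(\Gamma_k+\ln\frac{\pi_k}{\pi_{\min}}\Big)\Big\lceil\log_2\frac{\sigma_k}{\sigma_{\min}}\Big\rceil .$$

*On every sequence of guesses and losses, and for all $t\le T$ and all $k$, SIDEBET with Tuning B and the base algorithm of Figure 3 satisfies*

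$$R_{t,k}\le\sqrt{2\Gamma_k\min\{Q_{t,k},V_{t,k}\}}+6\sigma_k\Gamma_k+\kappa_k .\tag{2}$$

For equal ranges $\kappa_k=0$, and the uniform prior answers the question of Chen et al. The constant $\sqrt2$ is optimal. Indeed, for unit ranges, $T=\lceil\ln^2K\rceil$ and $K\to\infty$, the bound (2) is at most $(1+o(1))\sqrt{2T\ln K}$, and independent random signs force expected regret $(1-o(1))\sqrt{2T\ln K}$ [Orabona and Pál, 2015].

For unequal ranges, the lower-order term $\kappa_k$ has one more logarithmic factor than that of Chen et al., whose bound involves $Q_{t,k}$ alone.

**Definition 1.3.** *Massart's condition holds with constant $c$ if each $\ell_t$ is drawn from one fixed distribution, independently of everything the learner has seen, and some expert $k^*$ satisfies $\mathbf E(\ell_{t,k}-\ell_{t,k^*})^2\le c\,\mathbf E[\ell_{t,k}-\ell_{t,k^*}]$ for all $k$.*

Under this condition, Theorem 1.1 gives constant pseudoregret $\mathbf E R_{t,k^*}$ for every base. For two experts with unit ranges, $\epsilon\le1$ and large $c$, we determine the exact order of the trade-off: over long horizons, staying within $\epsilon$ of minimax costs pseudoregret $\Theta(c\ln(c/\epsilon))$.

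### 1.4 Outline

Section 2 presents the algorithm. Section 3 treats stochastic luckiness, and Section 4 gives the base algorithm for Theorem 1.2. Section 5 rules out two natural strengthenings. The proofs are in the appendices.

## 2 The SIDEBET Algorithm

We keep a betting account for each expert and learning rate, and each account bets on the learner's instantaneous regret. Playing in proportion to such stakes is the idea behind Squint and iProd [Koolen and Van Erven, 2015] and coin betting [Orabona and Pál, 2016]. Attaching a bettor with a small budget to a base algorithm is due to Cutkosky [2019].

We put the base algorithm's prediction inside the normalization of the stakes. The accounts then grow only when the learner outperforms the base. Since they stay positive, the learner cannot fall far behind the base. Conversely, large regret against an expert would make the accounts exponentially rich, which would require an equally large lead over the base.

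Two devices complete the algorithm. A weight $\beta$ fades out a base that keeps losing, which removes the dependence on time. A threshold $b$ identifies rounds in which the learner gains enough to bankrupt an account. We discard those rounds, and the gain pays for raising the threshold.

> **Figure 1: SIDEBET.**
>
> *Input:* base $\mathcal B$, prior $\pi$, budget $\epsilon\in(0,\sigma_{\min}]$, threshold $b_0\ge\sigma_{\min}$, and positive integers $N_0,N_1,\dots$
>
> *Initialization:* Set $b=b_0$ and $W_{k,n}=\frac{\epsilon\pi_k}{2n(n+1)}$ for all $k$ and $n\ge1$. Set $h=4\sigma_{\max}$ and open an epoch. Opening an epoch sets $U=0$ and $\beta=e^{-\epsilon\sigma_{\max}/h^2}$.
>
> *In round $t$:*
>
> 1. Obtain $p_t$ from $\mathcal B$. Call the account $(k,n)$ *active* if $n\sigma_k>\sigma_k+b$. With $Z_t$ the normalizing constant, play
> $$w_{t,k}=\frac1{Z_t}\Big(\beta p_{t,k}+\sum_{n:\,(k,n)\text{ active}}\frac{W_{k,n}}{n\sigma_k}\Big).$$
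> 2. If $\hat\ell_t<-b$, *discard* the round and return $\mathcal B$ to its state before the round. If $b=2^ib_0$ and this is the $N_i$-th discard at this threshold, double $b$.
> 3. Otherwise *keep* the round. Give $\ell_t$ to $\mathcal B$, and multiply each active $W_{k,n}$ by $1+r_{t,k}/(n\sigma_k)$. With $d_t=\langle p_t,\ell_t\rangle-\hat\ell_t$, set $U\leftarrow U+\beta d_t^2$ and then $\beta\leftarrow\beta e^{-(1-\beta)d_t/h}$. If $U>h^2$, double $h$ and open a new epoch.

Let $b_t$ be the threshold and $\Phi_t=\sum_{k,n}W_{k,n}$ the total wealth after round $t$. Let $G_t$ be the sum of $d_s$ over the kept rounds $s\le t$, and put

$$Y_t=\frac1{\epsilon^2}\Big(\sigma_{\max}^2+\sum_{s\le t}\operatorname{var}_{w_s}(\ell_s)\Big).$$

The potential $\Phi_t$ may increase, but it is controlled in two ways.

**Lemma 2.1.** *All accounts remain positive, and $\Phi_t\le\min\{\epsilon+G_t,\ \epsilon(11Y_t)^3\}$.*

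From here on, $R^{\mathcal B}_{t,k}$ is the regret of $\mathcal B$ on the kept rounds, which are the only rounds it learns from. Let $D_{t,k}$ be the sum of $r_{s,k}$ over the discarded rounds $s\le t$.

**Proposition 2.2.** *For all $t$ and $k$,*

$$R_{t,k}\le R^{\mathcal B}_{t,k}+\epsilon+D_{t,k}.\tag{3}$$

*Moreover, let $M=\min\{1+(R^{\mathcal B}_{t,k})_+/\epsilon,\ (11Y_t)^3\}$. Then*

$$R_{t,k}\le\sqrt{2V_{t,k}\Gamma}+(2\sigma_k+b_t)\Gamma+D_{t,k}\tag{4}$$

*for every*

$$\Gamma\ge\ln\frac{2M}{\pi_k}+2\ln\Big(3+\frac{b_t+\sqrt{V_{t,k}}}{\sigma_k}\Big).\tag{5}$$

Theorems 1.1 and 1.2 follow by inserting the tunings in Figure 2.

> **Figure 2: Tunings.**
>
> **Tuning A.** Take any $\epsilon\in(0,\sigma_{\min}]$ and $b_0=\sigma_{\max}$. No round is discarded, so the $N_i$ are irrelevant.
>
> **Tuning B.** Take $\epsilon=b_0=\sigma_{\min}$ and $N_i=\lceil4\gamma_i\rceil$, where $\gamma_i=\ln(2^i/\pi_{\min})+2\ln(42T)$.

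## 3 Stochastic Luckiness and Its Price

Massart's condition bounds the expectation of $S_{t,k^*}$ by a multiple of the pseudoregret. The self-bounding argument of Gaillard et al. [2014] and Koolen et al. [2016] then applies, including inside the logarithm.

**Theorem 3.1.** *Assume Massart's condition with constant $c$, and put $a=c+3\sigma_{\max}$. For every base and every $t$, Tuning A gives*

$$\mathbf E R_{t,k^*}\le4a\Big(\ln\frac1{\pi_{k^*}}+8\ln\frac{11a}{\epsilon}\Big).$$

*For $t\le T$, the algorithm of Theorem 1.2 gives $\mathbf E R_{t,k^*}\le(2c+12\sigma_{k^*})\Gamma_{k^*}+2\kappa_{k^*}$.*

The first bound is constant in time. The second is logarithmic in $T$ and free of $\sigma_{\max}$. Running Tuning A on MUSCADA with Tuning 3 yields constant pseudoregret together with a worst-case bound free of $\sigma_{\max}$, two properties that Pérez-Ortiz and Koolen obtain from separate tunings.

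Now take two experts with unit ranges. Their minimax regret at horizon $T$ is $R_T^*=\mathbf E|\xi_1+\dots+\xi_T|$, where the $\xi_t$ are independent uniform signs [Cover, 1966]. For $\epsilon\le1$, Tuning A on Cover's minimax algorithm has regret at most $R_T^*+\epsilon$ and pseudoregret $O(c\ln(c/\epsilon))$ for every $c\ge2$. When $c/\epsilon$ is large, this order is optimal even for learners that know $c$.

**Theorem 3.2.** *Let $K=2$, $\sigma_1=\sigma_2=1$, $c\ge2$ and $\epsilon>0$. There is a distribution satisfying Massart's condition with constant $c$ such that, for all sufficiently large $T$, every learner that guarantees $\max_kR_{T,k}\le R_T^*+\epsilon$ on all sequences has*

$$\mathbf E R_{T,k^*}\ge\frac c4\Big(\ln\frac c{2\epsilon}-6\Big).$$

## 4 Optimism

The base for Theorem 1.2 is a variant of the algorithm of Chen et al. [2021], which builds on the weighted entropy of Bubeck et al. [2019]. We replace its quadratic correction by the Prod update of Cesa-Bianchi et al. [2007] and use a fine grid of learning rates. This gives the sharp leading constant.

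> **Figure 3: The base algorithm.**
>
> For $j=(k,n)$ with $n\ge1$, set $z_j=(n+2)\sigma_k$ and $\hat q_{0,j}=\frac{u_k}{n(n+1)(n+2)}$. In round $t$:
>
> 1. Set $q_{t,j}=\hat q_{t-1,j}\,e^{(\lambda_t-m_{t,k})/z_j}$, with $\lambda_t\in\mathbb R$ chosen so that $\sum_jq_{t,j}=1$.
> 2. Play $p_{t,k}=\sum_nq_{t,(k,n)}$.
> 3. Set $\hat q_{t,j}=q_{t,j}\big(1-(\ell_{t,k}-m_{t,k})/z_j\big)$.

**Proposition 4.1.** *For all $t$ and $k$, and every $\Gamma\ge\ln(1/u_k)+3\ln(2+\sqrt{Q_{t,k}}/\sigma_k)$, the regret of the algorithm in Figure 3 against expert $k$ is at most $\sqrt{2Q_{t,k}\Gamma}+3\sigma_k\Gamma$.*

This base needs no horizon. Tuning A preserves its bound up to $\epsilon$ and adds constant pseudoregret.

## 5 Limits of Second-Order Adaptation

One might hope to replace $S_{t,k}$ by $V_{t,k}$ in Theorem 1.1, or $T$ by a polynomial in $V_{t,k}$ in Theorem 1.2. Either change would allow constant regret against an expert with zero losses, together with regret $O(1)+V_{t,k}/8$ against the others. This is impossible.

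**Proposition 5.1.** *Let $K=2$, $\sigma_1=\sigma_2=1$ and $\epsilon>0$. Suppose a learner guarantees $R_{t,1}\le\epsilon$ for all $t\le T$ whenever expert 1 always has loss zero. On some such sequence, $\Lambda=\max_{0\le t\le T}(R_{t,2}-V_{t,2}/8)$ satisfies*

$$T\le50(\Lambda+2)(1+\epsilon e^{\Lambda/2})^2 .$$

*In particular, $\Lambda\ge(1-o(1))\ln T$ for fixed $\epsilon$.*

Nor can the minimum in (2) be taken separately in each round.

**Proposition 5.2.** *Let $K\ge4$ and $T=K^2$, and let all ranges be one. For every learner there is a sequence on which*

$$\max_k\sum_{t\le T}\min\{\ell_{t,k}^2,r_{t,k}^2\}\le16\qquad\text{and}\qquad\max_kR_{T,k}\ge\sqrt K/8 .$$

## 6 Discussion

Theorem 1.1 separates the two design problems: one can optimize an algorithm for the worst case and add luckiness afterwards.

**Computation.** We use infinitely many accounts to obtain the sharp constant. If $n$ is restricted to powers of two, the proof of Proposition 2.2 goes through with larger constants in (4) and (5). Up to a horizon $T$, that proof only uses $n=O(\sqrt T\sigma_{\max}/\sigma_{\min})$. This version adds $O(K\ln(2T\sigma_{\max}/\sigma_{\min}))$ operations per round to those of the base.

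**Open problem.** We do not know whether $\kappa_k$ in (2) can be reduced to $O(\sigma_k\Gamma_k)$.

## A Algorithm Analysis

We use the following inequality repeatedly. For $z>a>0$ and $x\ge-a$,

$$x-z\ln\Big(1+\frac xz\Big)=\int_0^x\frac{v}{z+v}\,dv\le\frac{x^2}{2(z-a)} .\tag{6}$$

### A.1 The potential, proof of Lemma 2.1

Let $\beta_s$ be the value of $\beta$ used to form $w_s$.

**Lemma A.1.** *We always have $0<\beta<1$. Summing over the kept rounds in any initial segment of an epoch with parameter $h$,*

$$\sum_s(1-\beta_s)d_s\ge-\frac{\epsilon\sigma_{\max}}h,\qquad\sum_s\beta_sd_s\le2h\ln\frac{5h}\epsilon .$$

*Proof.* The opening value $\beta_\circ=e^{-\epsilon\sigma_{\max}/h^2}$ lies in $(0,1)$. Consider an update $\beta'=\beta e^{-(1-\beta)y}$, where $\beta\in(0,1)$ and $y=d_s/h\in[-\frac12,\frac12]$. Since $e^{-v}\le1-v+v^2$ for $|v|\le\frac12$,

$$1-\beta'\ge(1-\beta)(1+x),\qquad x=\beta y\big(1-(1-\beta)y\big).$$

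Because $\beta(3-\beta)^2\le4$ on $[0,1]$, we have $x^2\le\beta y^2\le\frac14$. Hence $\beta'\in(0,1)$, and (6) with $z=1$, $a=\frac12$ gives

$$\ln\frac{1-\beta'}{1-\beta}\ge x-x^2\ge\beta y-2\beta y^2 .\tag{7}$$

For the first claim, the terms $(1-\beta)d_s=h\ln(\beta/\beta')$ telescope to at least $h\ln\beta_\circ=-\epsilon\sigma_{\max}/h$.

For the second, note that $U\le h^2+4\sigma_{\max}^2\le\frac54h^2$ throughout the epoch, including its last round. Also $1-\beta_\circ\ge\epsilon\sigma_{\max}/(2h^2)\ge\epsilon^2/(2h^2)$. Summing (7) yields

$$\sum_s\beta_sd_s\le h\ln\frac1{1-\beta_\circ}+\frac{2U}h\le h\Big(\ln\frac{2h^2}{\epsilon^2}+\frac52\Big)\le2h\ln\frac{5h}\epsilon .\qquad\square$$

*Proof of Lemma 2.1.* In a kept round $r_{s,k}\ge-b-\sigma_k$. Active accounts are therefore multiplied by positive, uniformly bounded factors. So all accounts stay positive and their sum stays finite.

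In such a round, the definition of $w_s$ gives

$$0=Z_s\sum_kw_{s,k}r_{s,k}=-\beta_sd_s+\sum_{(k,n)\text{ active}}\frac{W_{k,n}r_{s,k}}{n\sigma_k}=-\beta_sd_s+\Phi_s-\Phi_{s-1}.$$

Thus $\Phi_t=\epsilon/2+\sum_s\beta_sd_s$, where the sum runs over the kept rounds $s\le t$. The numbers $\epsilon\sigma_{\max}/h$ add up to at most $\epsilon/2$ over all epochs. Lemma A.1 therefore gives $\sum_s(1-\beta_s)d_s\ge-\epsilon/2$, and so $\Phi_t\le\epsilon+G_t$.

For the other bound, consider an epoch with parameter $h$, and put $g=h/\epsilon\ge4$. Sum Lemma A.1 over this epoch and the earlier ones. At any time up to the end of the epoch,

$$\Phi_s\le\frac\epsilon2+4h\ln\frac{5h}\epsilon\le7\epsilon g^{3/2},\tag{8}$$

because $4\ln(5g)\le6\sqrt g$ for $g\ge4$. Active accounts have $n\sigma_k>2\epsilon$, so $Z_s\le1+\frac72g^{3/2}\le4g^{3/2}$ during the epoch. Jensen's inequality and $\beta_sp_{s,k}\le Z_sw_{s,k}$ give

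$$\beta_sd_s^2\le\beta_s\sum_kp_{s,k}r_{s,k}^2\le Z_s\operatorname{var}_{w_s}(\ell_s).$$

If the epoch has ended by round $t$, then $\epsilon^2g^2<U\le4g^{3/2}\epsilon^2Y_t$, so $g\le16Y_t^2$. The first epoch has $g\le4\sqrt{Y_t}$, and $Y_t\ge1$. Hence every epoch opened by round $t$ has $g\le32Y_t^2$. Insert this in (8) and use $7\cdot32^{3/2}<11^3$. $\square$

### A.2 General regret bound, proof of Proposition 2.2

The regret on the kept rounds is $R'=R_{t,k}-D_{t,k}=R^{\mathcal B}_{t,k}-G_t$. Lemma 2.1 gives $G_t>-\epsilon$, which proves (3).

For (4) we may assume $R'>0$. Then $G_t<R^{\mathcal B}_{t,k}$, so $\Phi_t\le\epsilon M$ by Lemma 2.1. Write $V=V_{t,k}>0$, $a=\sigma_k+b_t$ and $y=\sqrt{V/(2\Gamma)}$. Since $\Gamma\ge1$, we have $y\le\sqrt V$.

Let $n$ be the least integer with $z:=n\sigma_k>a+y$. Then $z\le a+y+\sigma_k$ and $n+1\le3+(b_t+\sqrt V)/\sigma_k$. The account $(k,n)$ has been active in every round so far, and $r_{s,k}\ge-a$ in every kept round. By (5),

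$$\sum_{s\text{ kept}}\ln\Big(1+\frac{r_{s,k}}z\Big)\le\ln\frac{2n(n+1)\Phi_t}{\epsilon\pi_k}\le\Gamma .$$

Applying (6) to each term gives

$$R'\le z\Gamma+\frac V{2(z-a)}\le(a+\sigma_k)\Gamma+y\Gamma+\frac V{2y}=(2\sigma_k+b_t)\Gamma+\sqrt{2V\Gamma}.\qquad\square$$

### A.3 Tuning A, proof of Theorem 1.1

Since $\hat\ell_t\ge-\sigma_{\max}$, every round is kept. Thus $D_{t,k}=0$ and $b_t=\sigma_{\max}$, and (3) is the first bound.

Put $Y=(\sigma_{\max}^2+S_{t,k})/\epsilon^2\ge Y_t$. By Cauchy–Schwarz,

$$\Big(3+\frac{b_t+\sqrt{V_{t,k}}}{\sigma_k}\Big)^2\le\frac{(4\sigma_{\max}+\sqrt{V_{t,k}})^2}{\epsilon^2}\le17Y .$$

As $2\cdot11^3\cdot17<15^4$, the choice $\Gamma=\Gamma_{t,k}$ satisfies (5). Now (4) gives the second bound. $\square$

### A.4 Tuning B, proof of Theorem 1.2

Fix $t\le T$ and $k$, and drop these indices from $R$, $R^{\mathcal B}$, $Q$, $V$ and $D$.

*Discarded rounds.* We claim that

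$$D\le\kappa_k\qquad\text{and}\qquad D+b_t\Gamma_k\le\kappa_k+4\sigma_k\Gamma_k .\tag{9}$$

A round discarded at threshold $b$ has $r_{s,k}<\sigma_k-b$. So only thresholds $2^i\sigma_{\min}<\sigma_k$ contribute positively to $D$. There are $\lceil\log_2(\sigma_k/\sigma_{\min})\rceil$ such thresholds, and each has $N_i\le5\gamma_i\le5(\Gamma_k+\ln(\pi_k/\pi_{\min}))$. The positive contributions therefore total at most $\kappa_k$. This proves the first inequality, and also the second when $b_t\le4\sigma_k$.

If $b_t>4\sigma_k$, write $b_t=2^{i+1}\sigma_{\min}$. Exactly $N_i$ rounds were discarded at threshold $b_t/2$, and each had $r_{s,k}<-b_t/4$. Since $2^i\ge\sigma_k/\sigma_{\min}$, we have $N_i\ge4\Gamma_k$. These rounds contribute at most $-b_t\Gamma_k$, which completes the proof of (9).

*The bound in $Q$.* We have $Q\le4\sigma_k^2T$ and $3\ln(2+2\sqrt T)\le2\ln(42T)$. Proposition 4.1, applied to the kept rounds, gives

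$$R^{\mathcal B}\le\sqrt{2Q\Gamma_k}+3\sigma_k\Gamma_k .\tag{10}$$

Together with (3) and (9), this proves (2) when $Q\le V$.

*The bound in $V$.* Suppose $V<Q$. If $\Gamma_k\ge T$, then $R\le\sqrt{TV}\le\sqrt{V\Gamma_k}$ and we are done. Otherwise (10) gives $R^{\mathcal B}\le6\sigma_kT$, so $M\le7T\sigma_k/\sigma_{\min}$.

If the threshold was last doubled in round $s\le t$, then $b_t/2<-\hat\ell_s\le\sigma_k+|r_{s,k}|$. If it was never doubled, then $b_t=\sigma_{\min}$. In both cases $b_t\le2\sigma_k+2\sqrt V$, and hence

$$3+\frac{b_t+\sqrt V}{\sigma_k}\le5+6\sqrt T\le11\sqrt T .$$

Since $2\cdot7\cdot11^2<42^2$, the choice $\Gamma=\Gamma_k$ satisfies (5). Combining (4) with (9) proves (2). $\square$

## B Optimism, proof of Proposition 4.1

Initially $\sum_jz_j\hat q_{0,j}=\sigma_{\min}$. Each step multiplies the weights by positive factors that are bounded in $j$, so all sums below converge. By dominated convergence, $\sum_jq_{s,j}$ is continuous in $\lambda_s$ and increases from $0$ to $\infty$. Hence $\lambda_s$ exists.

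The inequality $e^x\ge1+x$ in Step 1 and the definition of Step 3 give

$$\langle z,\hat q_{s-1}\rangle\ge\langle z,q_s\rangle+\langle p_s,m_s\rangle-\lambda_s,\qquad\langle z,\hat q_s\rangle=\langle z,q_s\rangle-\langle p_s,\ell_s-m_s\rangle .$$

Subtract and sum over rounds. For every $j=(k,n)$,

$$\sum_{s\le t}\langle p_s,\ell_s\rangle\le\sum_{s\le t}\lambda_s+\sigma_{\min}-z_j\hat q_{t,j}.$$

On the other hand, (6) with $a=2\sigma_k$ gives

$$z_j\ln\frac{\hat q_{t,j}}{\hat q_{0,j}}\ge\sum_{s\le t}(\lambda_s-\ell_{s,k})-\frac{Q_{t,k}}{2n\sigma_k}.$$

Combine the last two displays, and use $\ln x-x\le-1$ and $z_j\ge\sigma_{\min}$. The regret against $k$ is at most

$$\frac{Q_{t,k}}{2n\sigma_k}+z_j\ln\frac1{\hat q_{0,j}}\le\frac{Q_{t,k}}{2n\sigma_k}+(n+2)\sigma_k\ln\frac{(n+1)^3}{u_k}.$$

Take the least $n$ with $n\sigma_k>\sqrt{Q_{t,k}/(2\Gamma)}$. Then $n+1\le2+\sqrt{Q_{t,k}}/\sigma_k$, so the logarithm is at most $\Gamma$. Since also $(n+2)\sigma_k\le\sqrt{Q_{t,k}/(2\Gamma)}+3\sigma_k$, the claim follows. $\square$

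## C Luckiness

### C.1 Proof of Theorem 3.1

Let $\rho=\mathbf ER_{t,k^*}$. Since $w_s$ is independent of $\ell_s$, Massart's condition gives

$$0\le\mathbf EV_{t,k^*}\le\mathbf ES_{t,k^*}\le c\rho .$$

Put $\bar\Gamma=\mathbf E\Gamma_{t,k^*}$. By Theorem 1.1 and Cauchy–Schwarz,

$$\rho\le\sqrt{2c\rho\bar\Gamma}+3\sigma_{\max}\bar\Gamma\le\frac\rho2+a\bar\Gamma ,$$

so $\rho\le2a\bar\Gamma$. Next use Jensen's inequality, the bound $\sigma_{\max}^2+c\rho\le a^2(1+\rho/a)$, and the inequality $4\ln(1+x)\le x/4+8$. They give

$$\bar\Gamma\le\ln\frac1{\pi_{k^*}}+8\ln\frac a\epsilon+4\ln15+8+\frac\rho{4a}\le\ln\frac1{\pi_{k^*}}+8\ln\frac{11a}\epsilon+\frac\rho{4a}.$$

Substituting and solving for $\rho$ proves the first claim.

For the second, (2) gives $\rho\le\sqrt{2c\rho\Gamma_{k^*}}+6\sigma_{k^*}\Gamma_{k^*}+\kappa_{k^*}$, and the square root is at most $\rho/2+c\Gamma_{k^*}$. $\square$

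### C.2 Proof of Theorem 3.2

Take $\ell_t=(\xi_t,-\xi_t)$ with $\xi_t\in\{\pm1\}$. Write $\mathbf E_0$ for expectation under independent uniform signs, and $\mathbf E$ for expectation under independent signs of mean $\Delta=2/c$. The latter distribution satisfies Massart's condition with constant $c$ and $k^*=2$.

Let $\Lambda=\ln(1/(\epsilon\Delta))=\ln(c/(2\epsilon))$. Pseudoregret is nonnegative, so we may assume $\Lambda>6$. Set $n=\lfloor\Lambda/(2\Delta^2)\rfloor$ and $x=n\Delta^2\in[\Lambda/2-1,\Lambda/2]$.

Put $\Sigma_t=\sum_{s\le t}\xi_s$ and $X_t=\sum_{s\le t}(w_{s,2}-w_{s,1})\xi_s$. The learner's guarantee reads $X_T\ge|\Sigma_T|-R_T^*-\epsilon$. Average this over uniform signs after round $n$. By symmetry and convexity, $\mathbf E_0|v+\Sigma_{T-n}|\ge R^*_{T-n}$ for every real $v$, so

$$X_n\ge R^*_{T-n}-R_T^*-\epsilon .$$

The increments $R^*_{T+1}-R_T^*=\mathbf P_0(\Sigma_T=0)$ tend to zero. Hence, for all large $T$, we have $X_n\ge-2\epsilon$ on every sequence.

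As $\mathbf E_0X_n=0$, it follows that $\mathbf E_0|X_n|\le4\epsilon$. The increments of $X$ are conditionally symmetric and bounded by one. Thus $\mathbf E_0X_{t+1}^4\le\mathbf E_0X_t^4+6t+1$, which gives $\mathbf E_0X_n^4\le3n^2$. By Hölder's inequality,

$$\mathbf E_0X_n^2\le(\mathbf E_0|X_n|)^{2/3}(\mathbf E_0X_n^4)^{1/3}\le4(\epsilon n)^{2/3}.$$

The likelihood ratio of the first $n$ signs has second moment $(1+\Delta^2)^n\le e^x$ under $\mathbf E_0$. By Cauchy–Schwarz,

$$\Delta\,\mathbf EX_n\le2(\epsilon\Delta x)^{1/3}e^{x/2}\le2\Big(\frac\Lambda2e^{-\Lambda/4}\Big)^{1/3}\le2 .$$

Pseudoregret is nondecreasing in time, so

$$\mathbf ER_{T,2}\ge\mathbf ER_{n,2}=n\Delta-\mathbf EX_n\ge\frac{x-2}\Delta\ge\frac c4(\Lambda-6).\qquad\square$$

## D Limits

### D.1 Proof of Proposition 5.1

With $\ell_{t,1}=0$ we have $r_{t,1}=w_{t,2}\ell_{t,2}$ and $r_{t,2}=-w_{t,1}\ell_{t,2}$. Let $P_t=\prod_{s\le t}(1+r_{s,2}/2)$. The increment of $R_{t,1}+2\epsilon P_t$ is

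$$(w_{t,2}-\epsilon P_{t-1}w_{t,1})\,\ell_{t,2}.$$

Choose $\ell_{t,2}=-1$ if the bracket is nonpositive, and $\ell_{t,2}=1$ otherwise. Then $R_{t,1}+2\epsilon P_t\ge2\epsilon$, so the learner's guarantee forces $P_t\ge\frac12$.

Since $\ln(1+x)\le x-x^2/3$ for $|x|\le\frac12$,

$$R_{t,2}\ge2\ln P_t+V_{t,2}/6\ge-2 .$$

Therefore $2\ln P_t+V_{t,2}/24\le\Lambda$ for all $t\le T$. This gives $P_t\le e^{\Lambda/2}$ and $V_{T,2}\le24(\Lambda+2)$.

A round with $\ell_{t,2}=-1$ has $|r_{t,2}|=w_{t,1}\ge1/(1+\epsilon e^{\Lambda/2})$. The number $N$ of such rounds is thus at most $24(\Lambda+2)(1+\epsilon e^{\Lambda/2})^2$. Finally,

$$T-2N=\sum_{t\le T}\ell_{t,2}=R_{T,1}-R_{T,2}\le\epsilon+2 .$$

As $\Lambda\ge0$, the claim follows. $\square$

### D.2 Proof of Proposition 5.2

In each round, at least $K/2$ experts $k\ne1$ have $w_{t,k}\le4/K$. Draw $k_t$ uniformly among them, draw an independent uniform sign $\xi_t$, and set $\ell_{t,k}=\xi_t\mathbf 1\{k\ne k_t\}$. Then

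$$r_{t,k}=\xi_t\big(\mathbf 1\{k=k_t\}-w_{t,k_t}\big).$$

So $\min\{\ell_{t,k}^2,r_{t,k}^2\}\le16/K^2$ for every $k$, and the first claim holds on every realization.

Let $H_{t,k}=\sum_{s\le t}\xi_s\mathbf 1\{k=k_s\}$. The remaining part of the regret is common to all experts and has mean zero. Hence $\mathbf E\max_kR_{T,k}=\mathbf E\max_kH_{T,k}$.

Each expert is drawn with conditional probability at most $2/K$. Thus $\mathbf EH_{t,k}^2\le2t/K$, and

$$\mathbf EH_{T,k}^4\le\sum_{t=0}^{T-1}\frac2K\Big(\frac{12t}K+1\Big)\le14K^2 .$$

Let $H=H_{T,J}$, where $J$ is an independent uniform index. Then $\mathbf EH=0$ and $\mathbf EH^2=T/K=K$. Since $H_{T,1}=0$, Hölder's inequality gives

$$\mathbf E\max_kH_{T,k}\ge\mathbf EH_+=\frac12\mathbf E|H|\ge\frac{(\mathbf EH^2)^{3/2}}{2(\mathbf EH^4)^{1/2}}\ge\frac{\sqrt K}8 .$$

Some realization therefore has regret at least $\sqrt K/8$. $\square$
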